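# Cave-Filling in Linear Time: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cave-filling problem (CFP) maximizes the throughput of $M$ parallel resources under a sum power constraint and individual peak power constraints. Naidu, Khan and Hanzo showed that it can be solved exactly in $O(M)$ floating point operations (flops), with comparisons and sorting left uncounted. We give a short, self-contained proof. Each ceiling of the cave is treated as a floor of negative width. The ordinary waterfilling loop then finds the water level, because its update leaves its own test unchanged, and one inequality certifies optimality. For positive noise levels and weights, and with the same counting convention, this takes at most $7M$ flops for the CFP, $12M$ for the weighted CFP and $15M$ when minimum powers are also imposed. The loop is a form of the classical breakpoint scan, so our contribution is the proof. An appendix proves an $O(M)$ bound for unsorted data with comparisons counted, assuming unit-cost real arithmetic.**

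***Index Terms*—Waterfilling, cave-filling, peak power constraint, sum power constraint, breakpoint search.**

## I. Introduction

Waterfilling divides a power budget among parallel resources, such as the sub-carriers of a multicarrier link. The noise levels form a staircase, the budget is poured over it, and the depth of water on each stair is the power of that resource [2]. Peak power limits put a second staircase overhead, which gives the Cave-Filling Problem (CFP) [3], [4]. Such limits arise from amplifiers, spectral masks and the protection of other users.

The CFP can be solved approximately by iterating on a multiplier, or exactly by a direct method. The direct methods of [3], [5] have quadratic worst-case cost, while a linear-complexity method was reported in [6]. Naidu, Khan and Hanzo [1] proved that $O(M)$ flops suffice for the CFP, the Weighted CFP (WCFP) and the WCFP with Minimum and Maximum Powers (WCFP-MMP). Their method finds the number $K$ of positive powers and the number $L$ of peak powers before it computes any power. Their proof uses the Karush-Kuhn-Tucker (KKT) conditions, two propositions on the budget, an area argument for $K$ and a second filling argument for $L$.

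The same computation has a longer history as the continuous quadratic knapsack problem. Helgason, Kennington and Lall [7] solved that problem by sorting its breakpoints. Brucker [8] reached linear time by using median selection [9]; see also [10], [11]. Schoot Uiterkamp, Gerards and Hurink [12] showed that the quadratic solution is also optimal for a class of objectives that includes ours.

The simplest earlier argument that we know, and the closest to ours, is the breakpoint scan of [13, Sec. 2] combined with [12]. It solves a Lagrangian relaxation and obtains a multiplier from the continuity of a monotone piecewise linear function. It then brackets the multiplier, divides the variables into three classes and solves for it. Lower and upper breakpoints have separate updates, equality has its own branch, and the budget is assumed to be an attainable equality.

In this paper we prove the result of [1] without those steps. Floors and ceilings become a single kind of object, a stair with a signed width. One observation about the update then shows that the water level exists, that the final division is legitimate and that the budget is met. The proof needs no existence theorem for multipliers, no continuity or monotonicity argument, no rule for ties and no passage through a quadratic problem. We do not claim a new algorithm or a new order of complexity: our loop is the scan of [13] with different bookkeeping.

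Section II contains the proof. Sections III and IV extend it to the WCFP and the WCFP-MMP by substitution. Section V gives examples and Section VI concludes. The two appendices, which the main proof does not use, remove the sorting and recover the specific algorithms of [1].

## II. The Cave-Filling Problem

We state the result in Subsection II-A, find the water level in II-B, prove optimality in II-C and count flops in II-D.

### A. The CFP

Given noise levels $N_i>0$, peak powers $P_{it}\ge 0$ and a budget $P_t>0$, the CFP is

$$
\max\ \sum_{i=1}^M\log_2\Big(1+\frac{P_i}{N_i}\Big)\quad\text{subject to}\quad \sum_{i=1}^M P_i\le P_t,\quad 0\le P_i\le P_{it}. \tag{1}
$$

At the optimum, $K$ denotes the number of indices with $P_i>0$, and $L$ the number with $P_i=P_{it}$. We write $a^+=\max(a,0)$. A flop is an exact addition, subtraction, multiplication or division. As in [1, Remarks 3 and 4, Appendix C], comparisons and sorting are not counted as flops.

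**Theorem 1.** *The CFP has a unique solution. It has the form*

$$
P_i=\min\{(t-N_i)^+,\,P_{it}\} \tag{2}
$$

*for a water level $t\in(0,\infty]$, and its total power is $\min\{P_t,\sum_iP_{it}\}$. The level $t$, then $K$ and $L$, and then the powers can be found with at most $7M$ flops in all.*

It costs nothing to let the stairs have arbitrary widths, so we solve

$$
\max\ \sum_{i=1}^M w_i\ln y_i\quad\text{subject to}\quad \sum_{i=1}^M w_i(y_i-A_i)\le R,\quad A_i\le y_i\le H_i, \tag{3}
$$

where $w_i>0$, $R>0$ and $0<A_i\le H_i$. We call $A_i$ a floor and $H_i$ a ceiling. The CFP is the case $y_i=N_i+P_i$, $A_i=N_i$, $H_i=N_i+P_{it}$, $w_i=1$, $R=P_t$.

### B. Computation of the Water Level

Water at level $t$ stands at height

$$
y_i=\min\{\max\{t,A_i\},H_i\} \tag{4}
$$

in resource $i$. For finite $t$, its depth obeys the familiar identity $y_i-A_i=(t-A_i)^+-(t-H_i)^+$. A ceiling therefore acts as a floor of negative width.

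Form $2M$ stairs, one of height $A_i$ and width $w_i$ and one of height $H_i$ and width $-w_i$ for each $i$. List their heights as $b_1\le\dots\le b_{2M}$, with ties in any order, and let $s_k$ be the width of stair $k$. Then

$$
\sum_{i=1}^M w_i(y_i-A_i)=\sum_{k=1}^{2M}s_k(t-b_k)^+. \tag{5}
$$

We run the ordinary waterfilling loop on these stairs.

**Algorithm 1** (water level)

1. Set $W\leftarrow0$ and $D\leftarrow R$.
2. For $j=1,\dots,2M$:
   - If $Wb_j\ge D$, stop and return $t=D/W$.
   - Otherwise *pass* stair $j$: set $W\leftarrow W+s_j$ and $D\leftarrow D+s_jb_j$.
3. Return $t=\infty$.

**Proposition 1.** *Algorithm 1 is well defined, and it passes exactly the stairs lower than $t$. If $t$ is finite, then $t>0$ and the vector (4) meets the budget in (3) with equality. If $t=\infty$, it meets the budget with strict inequality.*

*Proof:* Passing stair $j$ does not change $D-Wb_j$. Hence $Wb_j<D$ still holds after the pass. The first stair is passed, since $R>0$.

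If the loop stops at $j$, we therefore have

$$
Wb_{j-1}<D\le Wb_j .
$$

This forces $W>0$ and $b_{j-1}<t\le b_j$. So the right side of (5) equals

$$
\sum_{k<j}s_k(t-b_k)=Wt-(D-R)=R .
$$

If every stair is passed, the widths cancel and $W=0$. Then $0<D=R-\sum_iw_i(H_i-A_i)$, and $y_i=H_i$ for all $i$. ∎

### C. Optimality of the Powers

**Proposition 2.** *With $t$ from Algorithm 1, the vector (4) is the unique solution of (3).*

*Proof:* It is feasible by Proposition 1. If $t=\infty$, every $y_i$ is at its upper bound and the claim is immediate.

Otherwise, let $z\ne y$ be feasible. If $z_i>y_i$, then $y_i<H_i$, so $y_i\ge t$. If $z_i<y_i$, then $y_i>A_i$, so $y_i\le t$. In both cases

$$
\ln z_i-\ln y_i<\frac{z_i-y_i}{y_i}\le\frac{z_i-y_i}{t}.
$$

Multiply by $w_i$ and sum over the indices with $z_i\neq y_i$. The right side sums to at most zero, because $y$ uses the whole budget. Hence $z$ is strictly worse than $y$. ∎

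*Remark 1:* This is the standard sufficiency argument for a Lagrange multiplier [14], written out for the logarithm with multiplier $1/t$. It is all that we need, since Proposition 1 has already constructed $t$.

### D. Computational Complexity of the CFP

*Proof of Theorem 1:* Propositions 1 and 2 give uniqueness, the form (2) and the total power. Once $t$ is known, comparisons alone give the heights (4), and hence

$$
K=|\{i:y_i>A_i\}|,\qquad L=|\{i:y_i=H_i\}|. \tag{6}
$$

Forming $H_i$ costs one flop. Passing a stair costs three, namely the product in the test and two additions or subtractions. A power costs one flop if $N_i<t<H_i$, and otherwise it is just $0$ or $P_{it}$.

A resource therefore costs $1+3+3=7$ flops if its ceiling is passed, and at most $1+3+1=5$ if it is not. Stopping costs two more flops, for the last test and the division. But if the loop stops, some ceiling has not been passed. The total is thus at most $7M$. ∎

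*Remark 2:* Algorithm 1 uses $O(M)$ memory. Ordering the stairs takes $O(M\log M)$ comparisons, as does ordering the ceilings in the worst case of [1]. The counting sort proposed there for fixed-point data applies here too. Theorem 4 below dispenses with sorting altogether.

## III. Weighted CFP

Given weights $w_i,x_i>0$, the WCFP is

$$
\max\ \sum_{i=1}^M w_i\log_2\Big(1+\frac{P_i}{N_i}\Big)\quad\text{subject to}\quad\sum_{i=1}^M x_iP_i\le P_t,\quad 0\le P_i\le P_{it}. \tag{7}
$$

Put $r_i=x_i/w_i$.

**Theorem 2.** *The WCFP has a unique solution, of the form $P_i=\min\{(t/r_i-N_i)^+,P_{it}\}$. It satisfies $\sum_ix_iP_i=\min\{P_t,\sum_ix_iP_{it}\}$. The level $t$, then $K$ and $L$, and then the powers can be found with at most $12M$ flops.*

*Proof:* Set

$$
y_i=r_i(N_i+P_i),\qquad A_i=r_iN_i,\qquad H_i=r_i(N_i+P_{it}),\qquad R=P_t .
$$

Then $w_i(y_i-A_i)=x_iP_i$, and the objective is $\sum_iw_i\log_2y_i$ plus a constant. So (7) is (3), and Propositions 1 and 2 and equation (6) apply.

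Forming $r_i$, $A_i$ and $H_i$ costs four flops. Passing a stair costs four, and a power strictly between its bounds costs two. A resource thus costs $12$ flops if its ceiling is passed, and at most $10$ otherwise. The two flops for stopping are absorbed as before. ∎

## IV. WCFP Requiring Minimum Power

The WCFP-MMP is (7) with the bounds $P_{ib}\le P_i\le P_{it}$, where $0\le P_{ib}\le P_{it}$. Put $R=P_t-\sum_ix_iP_{ib}$. The problem is infeasible if $R<0$. If $R=0$, its only feasible point is $P_i=P_{ib}$.

**Theorem 3.** *If $R>0$, the WCFP-MMP has a unique solution, of the form $P_i=\min\{\max\{t/r_i-N_i,P_{ib}\},P_{it}\}$. The level $t$, then $K$ and $L$, and then the powers can be found with at most $15M$ flops.*

*Proof:* Use the substitution of Theorem 2 with this $R$ and with $A_i=r_i(N_i+P_{ib})$. Now $w_i(y_i-A_i)=x_i(P_i-P_{ib})$, so we again obtain (3). A power is positive exactly when $y_i>A_i$ or $P_{ib}>0$, and $L$ is given by (6). Forming $R$ and the new floors costs three more flops per resource. ∎

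Table I compares these bounds with those of [1].

**TABLE I. Worst-case flop counts, excluding comparisons and sorting**

| Problem | Bound in [1] | Theorems 1–3 |
|---|---|---|
| CFP | $16M+9$ | $7M$ |
| WCFP | $24M+8$ | $12M$ |
| WCFP-MMP | $27M+9$ | $15M$ |

The order of complexity stays the same when comparisons are counted, although the constants are larger.

**Theorem 4.** *Suppose that real arithmetic operations and comparisons have unit cost. Then the level $t$, the numbers $K$ and $L$, and the powers in Theorems 1–3 can be found deterministically from unsorted data in $O(M)$ operations.*

*Proof:* See Appendix A. ∎

## V. Numerical Examples

*Example 1:* This is Example 2 of [1]. Let $N_i=2i-1$ for $i\le8$, let the peak powers be $(8,1,3,3,6,3,4,1)$, and let $P_t=6$. Table II shows the whole run. It gives $t=11/2$, $K=3$ and $L=1$, and the positive powers are $4.5$, $1$ and $0.5$.

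**TABLE II. Algorithm 1 on Example 1**

| $b_j$ | $s_j$ | $(W,D)$ at the test | Outcome |
|---|---|---|---|
| 1 | $+1$ | $(0,6)$ | pass |
| 3 | $+1$ | $(1,7)$ | pass |
| 4 | $-1$ | $(2,10)$ | pass |
| 5 | $+1$ | $(1,6)$ | pass |
| 7 | $+1$ | $(2,11)$ | stop |

*Example 2:* Let the noise levels be $(1,3,3)$, the peak powers $(2,1,2)$ and $P_t=3$. Three stairs have height $3$. If the ceiling among them is taken first, $(W,D)$ runs through $(0,3)$, $(1,4)$, $(0,1)$, $(1,4)$, $(2,7)$. The loop then stops with $t=7/2$, and the powers are $(2,0.5,0.5)$. Neither the tie nor the intermediate value $W=0$ needs special treatment.

## VI. Conclusions

Treating ceilings as floors of negative width reduces the linear flop bound for the CFP to one observation about a loop and one inequality for the logarithm. The weighted and minimum-power problems follow by substitution, and all three flop bounds are smaller than those of [1].

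## Appendix

Throughout, let $V(u)=\sum_ks_k(u-b_k)^+$. By (4) and (5), $V$ is nondecreasing.

### A. Proof of Theorem 4

We use the breakpoint search of [8] with the median-of-medians pivot of [9]. Selection is itself a case of the search, so one recursion does both jobs and no selection theorem has to be assumed.

*Proof:* At the test for stair $j$ we have $Wb_j-D=V(b_j)-R$. Algorithm 1 therefore stops at the lowest stair height $\beta$ with $V(\beta)\ge R$, having passed exactly the stairs below $\beta$. If there is no such height, then $t=\infty$. Given $\beta$, one sweep of the unsorted stairs yields $W$, $D$ and $t$. It remains to find $\beta$.

Consider the following task. We are given an affine function $g$ and $n$ pairs $(b,f)$, each consisting of a height and an affine function. We are promised that

$$
G(u)=g(u)+\sum_{(b,f):\,b\le u}f(u)
$$

is nondecreasing on the listed heights. We must return the lowest listed height at which $G\ge0$, or $\infty$ if there is none. The choice $g=-R$, $f(u)=s_k(u-b_k)$ yields $\beta$. The choice $g=-q$, $f=1$ yields the $q$-th smallest height.

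For $n=0$, return $\infty$. For $1\le n<5$, let $p$ be any listed height. For $n\ge5$, form $m=\lfloor n/5\rfloor$ disjoint groups of five pairs and take the middle height of each group. Let $p$ be the $\lceil m/2\rceil$-th smallest of these, found by a recursive call. Now evaluate $G(p)$.

- If $G(p)\ge0$, recurse on the pairs with $b<p$, and return the smaller of $p$ and the result.
- If $G(p)<0$, add to $g$ every $f$ with $b\le p$, and recurse on the pairs with $b>p$.

Neither step changes $G$ at a retained height, so the answer is correct by monotonicity and induction.

For $n\ge5$, at least $m/2$ middle heights are at most $p$, and at least $m/2$ are at least $p$. Either step therefore discards at least $3m/2$ pairs. Since $m\ge n/9$, the two recursive calls have total size at most

$$
m+n-\tfrac32m\le\tfrac{17}{18}n .
$$

For $1\le n<5$, the single call has size at most $n-1\le\frac{17}{18}n$. The work outside the calls is at most $cn$ for a constant $c$. By induction, the total work is at most $18cn$. Take $n=2M$. ∎

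### B. The Two-Stage Algorithms of Naidu, Khan and Hanzo

We show that the stopping rules of [1] also follow from Propositions 1 and 2. Consider the CFP or WCFP with positive peak powers and $R<\sum_iw_i(H_i-A_i)$, so that $t$ is finite. Index the floors in ascending order, and let $A_{M+1}$ be any number above all the ceilings. We have $V(t)=R$, and $V$ has slope $W>0$ just below $t$. Hence

$$
V(u)<R\iff u<t. \tag{8}
$$

*1) Finding $K$:* Algorithms 1 and 3 of [1] stop at the first $i$ with $Q_i\ge d_i+U_i$, where

$$
Q_i=A_{i+1}\sum_{m\le i}w_m,\qquad d_i=R+\sum_{m\le i}w_mA_m,\qquad U_i=\sum_{m\le i}w_m(A_{i+1}-H_m)^+ .
$$

Here $Q_i-d_i-U_i=V(A_{i+1})-R$. By (8), they stop at the first $i$ with $A_{i+1}\ge t$, which is $K$.

*2) Finding $L$:* Algorithms 2 and 4 of [1] run through the ceilings $h_1\le h_2\le\cdots$ in $[A_K,A_{K+1})$. They accumulate the volume $F_m=V(h_m)-V(A_K)$ and compare it with $P_R=R-V(A_K)$.

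If $h_m<t$, then $F_m<P_R$ by (8). If $h_m>t$, the resource with that ceiling has its floor at most $A_K<t$. Thus $V(h_m)>V(t)$, and $F_m>P_R$. So, when no ceiling equals $t$, these algorithms count exactly the ceilings in $[A_K,t)$. Adding the number of ceilings below $A_K$, as [1] does when forming its set of peak resources, gives $L$. A ceiling exactly at $t$ can be missed by that count, whereas (6) has no such exception.
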